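\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tiom}{\widetilde{\omega}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
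\newcommand{\Pb}{\hat\Psi_{n,b}}
\newcommand{\Ph}{\hat\Psi_{n,h}}
\newcommand{\PB}{\hat\Psi^*_{n,b,h}}
\allowdisplaybreaks

\begin{document}

\title{A short proof of the consistency of the autoregression bootstrap\\ for kernel estimates of functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The autoregression bootstrap regenerates a time series from an estimated regression operator and resampled residuals. Krebs and Franke (2018) showed that it reproduces the Gaussian limit of the kernel estimator in a nonlinear functional autoregression of order 1. We give a short, self-contained proof of their theorem. One central limit theorem for approximately contractive autoregressions covers both the observed and the resampled series. The covering assumption of the original theorem and most of its dependence assumption are not needed.\medskip

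\noindent{\bf Keywords:} Autoregression bootstrap; Coupling; Functional kernel regression; Functional time series; Martingales; Small ball probabilities

\noindent{\bf MSC 2010:} Primary: 62M10, 62F40; Secondary: 62G09, 60F05
\end{abstract}

\section{Introduction}
Curves recorded one after another are usually dependent, and autoregressions are the basic models for this dependence. See \citet{bosq} for the linear theory and \citet{rs} for functional data in general. We consider the nonlinear FAR(1) model
\begin{equation}\label{model}
X_t=\Psi(X_{t-1})+\eps_t,\qquad t\in\mathbb Z,
\end{equation}
in a Hilbert space of functions. The operator $\Psi$ is estimated at a point $x$ by a kernel smoother, and the law of the estimation error is approximated by resampling.

Kernel regression on a functional covariate is developed in \citet{fv} and \citet{fmv}. \citet{ll} treat ergodic data with martingale methods, and \citet{fkv12} allow a functional response. Bootstrap schemes which keep the observed regressors are justified by \citet{fkv10} for independent data, by \citet{rana} and \citet{zp} under mixing, and by \citet{krebs} for ergodic data.

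The autoregression bootstrap also regenerates the regressors. \citet{fkm} prove its consistency for real-valued series, and \citet{fn} study the linear functional case. The result for \eqref{model} is Theorem~3.1 of \citet{kf}, cited below as KF, and we know of no proof other than theirs. That proof establishes moment bounds and two coupling estimates for the resampled series. It then analyses the denominator, the variance and the bias separately. The bias needs a covering assumption on a random set and an argument taken over from \citet{krebs}.

The contribution of this paper is a shorter proof, which rests on three observations. First, the denominator, the conditional variance and the bias are the three components of one empirical average, so one law of large numbers treats them together. Second, the estimated operator satisfies an approximate contraction inequality whose error involves only the true process. Hence the coupling needs no moment or exit estimates along the resampled path. Third, each resampled curve is a linear combination of the observations with total absolute weight at most 5. This confines it to a non-random set of effective dimension $O(\log n)$ and removes the covering assumption.

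Several ingredients are borrowed. Proving bootstrap consistency along non-random sequences of models is classical \citep{bf,beran}. The coupling through the Mallows distance is that of \citet{fkm} and KF. The integration by parts in Lemma~\ref{L:balls} is as in \citet{fmv}. The envelope in Lemma~\ref{L:uniform}, the decoupling in Lemma~\ref{L:residuals} and the diagonal choice in the appendix follow KF. They also truncate at $O(\log n)$ coordinates, to handle Hilbert space valued summands; we use this truncation to bound a covering number.

Section~\ref{S:framework} describes the model and the bootstrap, and Section~\ref{S:main} states the assumptions and the theorem. Section~\ref{S:proofs} contains the whole proof. Appendix~\ref{S:appendix} is a supplement on the choice of the truncation radius.

\section{General notation and framework}\label{S:framework}
Let $\cD\subset\R^d$ be compact and convex with nonempty interior, and let $\nu$ be a finite measure on $\cD$ with a positive Lebesgue density. Put $\cH=L^2(\cD,\nu)$, with norm $\|\cdot\|$ and orthonormal basis $(e_k)$. We write $\Pi_m$ for the projection onto the span of $e_1,\dots,e_m$ and $U(y,u)$ for the closed ball with centre $y$ and radius $u$. For a function $y$ with Lipschitz constant $\tiom_y$, set $\|y\|_{\rm Lip}=\|y\|_\infty+\tiom_y$, and let $\cU(r)=\{y:\|y\|_{\rm Lip}\le r\}$. Since $\min|y|\le\nu(\cD)^{-1/2}\|y\|\le\max|y|$,
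\begin{equation}\label{norms}
\nu(\cD)^{-1/2}\|y\|\le\|y\|_{\rm Lip}\le\nu(\cD)^{-1/2}\|y\|+(1+\operatorname{diam}\cD)\,\tiom_y .
\end{equation}

The process \eqref{model} is stationary and its innovations are i.i.d.\ with mean zero. Both take values in a linear space $\cS\subseteq\bigcup_r\cU(r)$. Fix $x\in\cS$ and a sequence $r_n\to\infty$, and put $\cU_n=\cS\cap\cU(r_n)$. Given $X_0,\dots,X_{n+1}$, a kernel $K$ and a bandwidth $h$, the estimator is
\[
\Ph(y)=\frac{\sum_{t=1}^n\Delta_{h,t}(y)X_{t+1}}{\sum_{t=1}^n\Delta_{h,t}(y)},\qquad \Delta_{h,t}(y)=K(\|X_t-y\|/h),\qquad y\in\cU_n .
\]
It equals the sample mean $\bar X_n$ if $y\in\cS\setminus\cU_n$ or if the denominator is zero. With a second bandwidth $b$ and $\cI_n=\{1\le t\le n:X_{t-1}\in\cU_n\}$, define
\[
\hat\eps_t=X_t-\Pb(X_{t-1}),\qquad \bar\eps=|\cI_n|^{-1}\sum_{t\in\cI_n}\hat\eps_t,\qquad \eps'_t=\hat\eps_t-\bar\eps .
\]
Thus $\eps'_t=\eps_t+A_{n,t}$, where $A_{n,t}=\Psi(X_{t-1})-\Pb(X_{t-1})-\bar\eps$.

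\begin{algorithm}[Autoregression bootstrap]\
\begin{itemize}
\item[(1)] Choose a starting value $X_0^*\in\cS$. Independently of it, draw $\eps_1^*,\dots,\eps^*_{n+1}$ with replacement from $(\eps_t')_{t\in\cI_n}$.
\item[(2)] Put $X_t^*=\Pb(X^*_{t-1})+\eps_t^*$ for $1\le t\le n+1$.
\item[(3)] Define $\PB(x)$ like $\Ph(x)$, with the $X_t^*$ in place of the $X_t$ in both sums.
\end{itemize}
\end{algorithm}

The symbols $\p^*,\E^*,\cL^*$ refer to the conditional law given $X_0,\dots,X_{n+1}$. The results carry over to conditioning on $X_0,\dots,X_n$ by taking conditional expectations. The Gaussian law on $\cH$ with mean $B$ and covariance operator $\cC$ is $\fG(B,\cC)$. The Mallows distance $\dd_2$ of two laws is the infimum of $(\E\|V-V'\|^2)^{1/2}$ over their couplings $(V,V')$.

The letter $C$ denotes non-random constants which may change from line to line. ``With high probability'' means with probability tending to one. Suprema that may not be measurable are understood in outer probability.

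\section{Asymptotic normality}\label{S:main}
We keep the labels (A1) to (A7) of KF but list only the parts that we use, so the conditions below are implied by theirs. Write $P_w(u)=\p(\|\eps_0-w\|\le u)$, and let $\alpha>0$.

\begin{itemize}
\item[(A1)] $K$ vanishes outside $[0,1]$ and is $C^1$ on $[0,1]$, with $K'\le0$ and $K(1)>0$.

\item[(A2)]
\begin{itemize}
\item[(i)] $\Psi$ is Lipschitz on $\cS$ with a constant $L_\Psi\in(0,1)$, and $\sup_{y\in\cS}\tiom_{\Psi(y)}<\infty$.
\item[(ii)] There is a bounded linear operator $\dd\Psi(x)$ such that $\Psi(y)=\Psi(x)+\dd\Psi(x)(y-x)+O(\|y-x\|^{1+\alpha})$ as $y\to x$ in $\cS$. In the coordinates of KF, $\dd\Psi(x)v=\sum_k(\dd\psi_k(x).v)e_k$.
\item[(iii)] $\E[\eps_0-w\mid\|\eps_0-w\|=u]=u\,\dd\varphi_w(0)+O(u^{1+\alpha})$ as $u\to0$, uniformly in $w\in\cS$. The map $w\mapsto\dd\varphi_w(0)\in\cH$ is bounded and $\alpha$-H\"older on $\cS$.
\end{itemize}

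\item[(A3)]
\begin{itemize}
\item[(i)] There is $z_0\in\cH$ such that, for all $w,w'\in\cS$ and all small $u,\theta>0$,
\begin{gather*}
P_w(u)\le P_{z_0}(u),\qquad |P_w(u)-P_{w'}(u)|\le C\|w-w'\|^\alpha P_x(u),\\
P_w((1+\theta)u)-P_w((1-\theta)u)\le C\theta P_w(u).
\end{gather*}
\item[(ii)] $P_w(u)/\phi(u)\to f_\eps(w)<\infty$ as $u\to0$ for every $w\in\cS$. The function $f_X(y)=\E f_\eps(y-\Psi(X_0))$ is positive at $x$.
\item[(iii)] $\phi(us)/\phi(u)\to\tau_0(s)$ as $u\to0$ for $s\in(0,1]$, and $\tau_0(0+)=0$.
\end{itemize}

\item[(A4)]
\begin{itemize}
\item[(i)] $\E\|X_0-\Pi_mX_0\|^2$ and $\|x-\Pi_mx\|^2$ are at most $a_0e^{-a_1m}$ for all $m$, where $a_0,a_1>0$.
\item[(ii)] $\E\|\eps_0\|^j\le j!\,C^j$ for all $j\ge1$, and $\tiom_{\eps_0}\le C$ a.s.
\end{itemize}

\item[(A5)] With $N=n\phi(h)$, we have $b\to0$, $h/b\to0$ and
\[
h\sqrt N\to L^*\in[0,\infty),\qquad \frac{N}{(\log n)^2}\to\infty,\qquad \frac{\phi(h)}{\phi(b)}(\log n)^2\to0,\qquad b^{1+\alpha}\sqrt N\to0 .
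\]

\item[(A7)] $\beta_n:=\max_{t\le n}\beta\big(\eps_t,(A_{n,t},\ind{t\in\cI_n})\big)=o(\phi(h))$. Here $\beta$ is the total variation distance between the joint law and the product of the two marginal laws.
\end{itemize}

The covering condition (A6) is absent. So are the bound on the Radon--Nikod\'ym derivative and the two conditional bounds in the original (A7). As in the proofs of KF, the constant in the last inequality of (A3)(i) does not depend on $w$. Nothing depends on this reading, by Lemma~\ref{L:finite}.

The radii $r_n$ are subject to the conditions (3.4) to (3.6) of KF, which we need only on $\cS$. For a function $\gamma$ on $\cH$ put
\[
R_n(\gamma,z)=\frac1{|\cI_n|\phi(h)}\sum_{t=1}^n\Big\{\gamma\Big(\frac{z+\eps_t'-x}h\Big)\ind{t\in\cI_n}-\E\Big[\gamma\Big(\frac{z+\eps_t'-x}h\Big)\ind{t\in\cI_n}\Big]\Big\}.
\]
The conditions read
\begin{gather}
\sup_{y\in\cU_n}\|\Pb(y)-\Psi(y)\|=o_p(1),\label{r1}\\
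\sup_{z\in\cU_n}\sup_{s\in[0,1]}|R_n(\mathbf 1_{U(0,s)},z)|=o_p(1),\qquad
\sup_{z\in\cU_n}\big\|R_n\big(v\mapsto K(\|v\|)v,\,z\big)\big\|=o_p(1).\label{r2}
\end{gather}

For $\kappa\in C^1[0,1]$ let $M(\kappa)=\kappa(1)-\int_0^1\kappa'(s)\tau_0(s)\,\dd s$, and write $s\kappa$ for the function $s\mapsto s\kappa(s)$. Put $M_0=M(sK)$ and $M_j=M(K^j)>0$ for $j=1,2$. Define $\bar B(x)$ and the covariance operator $\cC_x$ by
\[
\bar B(x)=L^*M_0f_X(x)\,\dd\Psi(x)\,\dd\varphi_x(0),\qquad
\langle\cC_xv,v\rangle=\frac{M_2}{M_1^2f_X(x)}\,\E\langle\eps_0,v\rangle^2 .
\]
Finally, let $T_n=\sqrt N(\Ph(x)-\Psi(x))$ and $T_n^*=\sqrt N(\PB(x)-\Pb(x))$.

\begin{theorem}[Krebs and Franke]\label{T:main}
Assume (A1) to (A5), (A7), \eqref{r1} and \eqref{r2}. Then
\[
\cL(T_n)\Rightarrow\fG(\bar B(x),\cC_x)\qquad\text{and}\qquad\cL^*(T_n^*)\Rightarrow\fG(\bar B(x),\cC_x)\ \text{ in probability}.
\]
Moreover, $\E^*F(T_n^*)-\E F(T_n)=o_p(1)$ for every bounded Lipschitz $F\colon\cH\to\R$, and for every $v\in\cH$
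\[
\sup_{z\in\R}\big|\p^*(\langle T_n^*,v\rangle\le z)-\p(\langle T_n,v\rangle\le z)\big|=o_p(1).
\]
\end{theorem}

We have written the mean $\bar B(x)$ as KF do. The mean that comes out of the proof is
\begin{equation}\label{mean}
B(x)=\frac{L^*M_0}{M_1f_X(x)}\,\dd\Psi(x)\,\E\rho(x-\Psi(X_0)),\qquad\text{where }\rho(w)=f_\eps(w)\,\dd\varphi_w(0).
\end{equation}
It carries the factor $M_0/M_1$ that also appears in \citet{krebs}. The two expressions agree because the assumptions make both zero (Lemma~\ref{L:mean}). We use this fact only to identify them.

The assumptions are also more restrictive than they appear. Condition (A3) forces $\cS$ to be finite-dimensional (Lemma~\ref{L:finite}); \citet{af} observed this for a related small ball condition. KF further require $f_X>0$ on all of $\cS$. Then $X_0$ has full support in $\cS$ and a bounded Lipschitz constant, so $\cS$ contains only constant functions. The proof in Section~\ref{S:proofs} uses neither reduction.

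Separately from the theorem, KF construct suitable radii for $d=1$ with the help of (A7). Proposition~\ref{P:radii} supplies radii for which the conclusions hold, for any $d$ and without (A7).

\section{Technical results}\label{S:proofs}
Apart from textbook facts, we use three results. The first and third hold in any separable Hilbert space.
\begin{itemize}
\item[(F1)] For laws with finite second moments, $\dd_2(Q_n,Q)\to0$ if and only if $Q_n\Rightarrow Q$ and $\int\|v\|^2\dd Q_n\to\int\|v\|^2\dd Q$ \citep[Lemma~8.3]{bf}.
\item[(F2)] Let $(\zeta_{n,t})$ be a real, square-integrable martingale difference array. Suppose that the sum of the conditional variances tends to a constant $\sigma^2>0$ in probability, and that $\sum_t\E[\zeta_{n,t}^2\ind{|\zeta_{n,t}|\ge\theta}]\to0$ for all $\theta>0$. Then $\sum_t\zeta_{n,t}\Rightarrow\mathcal N(0,\sigma^2)$ \citep[Theorem~35.12]{bill}.
\item[(F3)] Let $(\zeta_t)$ be martingale differences, and let $\E_{t-1}$ denote expectation given the past. If $\lambda>0$ and $\sum_t\E_{t-1}[e^{\lambda\|\zeta_t\|}-1-\lambda\|\zeta_t\|]\le c$ a.s., then $\p(\|\sum_t\zeta_t\|\ge q)\le2e^{c-\lambda q}$ for $q\ge0$ \citep[Theorem~3.1]{pin}.
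\end{itemize}

Only the values of $\Psi$ on $\cS$ matter. Extending $\Psi$ to the closure $\bar\cS$ and composing with the projection onto $\bar\cS$, we may take it to be a contraction of $\cH$. Iterating \eqref{model} then shows that $X_t$ is a fixed function of $\eps_t,\eps_{t-1},\dots$ with $\|X_t\|\le\sum_{j\ge0}L_\Psi^j(\|\Psi(0)\|+\|\eps_{t-j}\|)$. So $(X_t)$ is ergodic, square-integrable and adapted to $\cF_t=\sigma(\eps_s:s\le t)$.

The proof is organized around the $\R^2\times\cH$-valued functions
\[
g(v)=\big(K(\|v\|),\,K(\|v\|)^2,\,K(\|v\|)v\big),\qquad \Gamma_u(w)=\phi(u)^{-1}\,\E\, g\Big(\frac{\eps_0-w}u\Big).
\]
Their three components will give the denominator, the variance and the bias.

\begin{lemma}\label{L:balls}
We have $f_\eps(x)>0$ and $\log(1/h)=O(\log n)$, and $f_\eps$ is bounded and $\alpha$-H\"older. The following hold for $w,w',y\in\cS$ and small $u,\theta>0$.
\begin{itemize}
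\item[(i)] $P_w(u)\le C\phi(u)$ and $\p(|\|\eps_0-w\|-u|\le\theta u)\le C\theta\phi(u)$.
\item[(ii)] $\|\Gamma_u(w)\|\le C$ and $\|\Gamma_u(w)-\Gamma_u(w')\|\le C(\|w-w'\|^\alpha+u^\alpha)$.
\item[(iii)] If $u=u_n\to0$, then in probability
\[
\frac1n\sum_{t=1}^n\Gamma_u(y-\Psi(X_{t-1}))\to\bar\Gamma(y):=\big(M_1f_X(y),\,M_2f_X(y),\,M_0\E\rho(y-\Psi(X_0))\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By (A3)(i), $P_w(u)\le(1+C\|w-x\|^\alpha)P_x(u)$. If $f_\eps(x)$ were zero, $f_\eps$ would vanish on $\cS$, contrary to $f_X(x)>0$. Hence $P_x(u)\asymp\phi(u)$. Choose $s$ with $\tau_0(s)<1/2$. Then $P_x(su)\le P_x(u)/2$ for small $u$, so $\phi(u)=O(u^q)$ for some $q>0$. As $N\to\infty$, this gives $\log(1/h)=O(\log n)$.

Since $P_{z_0}(u)>0$ for all $u>0$, the point $z_0$ lies in $\bar\cS$. For $u'>u$ pick $w\in\cS$ within $u'-u$ of $z_0$. Then $P_{z_0}(u)\le P_w(u')\le CP_x(u')$. Letting $u'\downarrow u$ gives $P_{z_0}(u)\le C\phi(u)$, and (i) follows from (A3)(i).

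Let $\kappa\in C^1[0,1]$, extended by zero, and write $\eps_{w,u}=(\eps_0-w)/u$. By Fubini's theorem,
\begin{equation}\label{parts}
J_u^\kappa(w):=\frac{\E\kappa(\|\eps_{w,u}\|)}{\phi(u)}=\kappa(1)\frac{P_w(u)}{\phi(u)}-\int_0^1\kappa'(s)\frac{P_w(us)}{\phi(u)}\,\dd s .
\end{equation}
The functions $w\mapsto P_w(us)/\phi(u)$ are bounded and $\alpha$-H\"older, uniformly in $u$ and $s$, and tend to $\tau_0(s)f_\eps$. So $f_\eps$ and the $J_u^\kappa$ are uniformly bounded and $\alpha$-H\"older, and $J_u^\kappa\to M(\kappa)f_\eps$ pointwise. Conditioning on $\|\eps_0-w\|$ and using (A2)(iii), we obtain
\begin{equation}\label{vector}
\phi(u)^{-1}\E[\kappa(\|\eps_{w,u}\|)\eps_{w,u}]=J_u^{s\kappa}(w)\,\dd\varphi_w(0)+O(u^\alpha)
\end{equation}
uniformly in $w$. This proves (ii), and it shows that $\Gamma_u\to(M_1f_\eps,M_2f_\eps,M_0\rho)$ pointwise. By stationarity and dominated convergence, replacing $\Gamma_u$ by its limit in (iii) costs $o(1)$ in $L^1$. The ergodic theorem completes the proof.
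\end{proof}

The next result is the central limit theorem that we apply to both series. Its regression operators are non-random.

\begin{proposition}\label{P:clt}
For each $n$, let $Y_t=G_n(Y_{t-1})+\eta_t$, $1\le t\le n+1$, be an autoregression in $\cS$ whose innovations are $\cS$-valued, i.i.d., centred and independent of $Y_0$. Suppose that for some $0<\delta_n\to0$ the following hold, almost surely and for $1\le t\le n$:
\begin{itemize}
\item[(a)] $\dd_2(\cL(\eta_1),\cL(\eps_0))\le\delta_n$ and $\E\|Y_1\|\le n\delta_n$;
\item[(b)] $\|G_n(Y_t)-\Psi(w)\|\le L_\Psi\|Y_t-w\|+\delta_n(1+\|w\|^2)$ for all $w\in\cS$;
\item[(c)] $\big\|\phi(h)^{-1}\E[g((Y_t-x)/h)\mid Y_{t-1}]-\Gamma_h(x-G_n(Y_{t-1}))\big\|\le\delta_n$;
\item[(d)] $\|G_n(Y_t)-G_n(x)-\dd\Psi(x)(Y_t-x)\|\le\delta_nN^{-1/2}$ if $\|Y_t-x\|\le h$.
\end{itemize}
Then, with $\Delta_t=K(\|Y_t-x\|/h)$,
\[
\sqrt N\bigg(\frac{\sum_{t=1}^n\Delta_tY_{t+1}}{\sum_{t=1}^n\Delta_t}-G_n(x)\bigg)\Rightarrow\fG(B(x),\cC_x).
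\]
\end{proposition}

\begin{proof}
\emph{Coupling.} By (a), we may realize the innovations in i.i.d.\ pairs $(\eta_t,\tilde\eps_t)$ with $\tilde\eps_t\sim\eps_0$ and $\E\|\eta_t-\tilde\eps_t\|^2\le2\delta_n^2$. Take $\tilde X_0\sim X_0$, with $(Y_0,\tilde X_0)$ independent of these pairs, and put $\tilde X_t=\Psi(\tilde X_{t-1})+\tilde\eps_t$. This is a copy of the true process. By (b), the numbers $D_t=\E\|Y_t-\tilde X_t\|$ satisfy $D_{t+1}\le L_\Psi D_t+C\delta_n$, and $D_1=o(n)$ by (a). Summing gives $n^{-1}\sum_{t=1}^nD_t\to0$. By (b) again,
\begin{equation}\label{coupling}
\frac1n\sum_{t=1}^n\E\|G_n(Y_t)-\Psi(\tilde X_t)\|\to0 .
\end{equation}

\emph{Law of large numbers.} We claim that
\begin{equation}\label{lln}
\begin{split}
\frac1N\sum_{t=1}^ng\Big(\frac{Y_t-x}h\Big)&=\frac1n\sum_{t=1}^n\Gamma_h(x-G_n(Y_{t-1}))+o_p(1)\\
&=\frac1n\sum_{t=1}^n\Gamma_h(x-\Psi(\tilde X_{t-1}))+o_p(1)=\bar\Gamma(x)+o_p(1).
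\end{split}
\end{equation}
By (c), $\E\|g((Y_t-x)/h)\|^2\le C\E\Delta_t\le C\phi(h)$. Replacing each summand on the left by its expectation given the past therefore leaves a martingale with second moment $O(1/N)$. Together with (c), this gives the first equality. For the second, Lemma~\ref{L:balls}(ii) implies $\|\Gamma_h(w)-\Gamma_h(w')\|\le C(h^\alpha+\theta^\alpha+\|w-w'\|/\theta)$ for every $\theta>0$. Apply \eqref{coupling} and let $\theta\to0$; the term $t=1$ contributes $O(1/n)$. The third equality is Lemma~\ref{L:balls}(iii).

\emph{Gaussian limit.} Let $S_n=N^{-1/2}\sum_t\Delta_t\tilde\eps_{t+1}$. It differs from $N^{-1/2}\sum_t\Delta_t\eta_{t+1}$ by a martingale with second moment $O(\delta_n^2)$. So by (d), the statistic in the proposition equals
\begin{equation}\label{ratio}
\frac{S_n+h\sqrt N\,\dd\Psi(x)\big[N^{-1}\sum_t\Delta_t(Y_t-x)/h\big]}{N^{-1}\sum_t\Delta_t}+o_p(1).
\end{equation}
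For $v\in\cH$, the conditional variances of the increments of $\langle S_n,v\rangle$ add up to $N^{-1}\sum_t\Delta_t^2\,\E\langle\eps_0,v\rangle^2$. By \eqref{lln} this tends to $\sigma_v^2=M_2f_X(x)\E\langle\eps_0,v\rangle^2$ in probability. The Lindeberg sum in (F2) is at most
\[
C\,\E\big[\langle\eps_0,v\rangle^2\ind{K(0)|\langle\eps_0,v\rangle|\ge\theta\sqrt N}\big]\to0 .
\]
Hence $\langle S_n,v\rangle\Rightarrow\mathcal N(0,\sigma_v^2)$, which is trivial if $\sigma_v=0$. Moreover, $\E\|S_n-\Pi_mS_n\|^2\le C\E\|\eps_0-\Pi_m\eps_0\|^2\to0$ as $m\to\infty$, uniformly in $n$. So $S_n$ converges in law in $\cH$ to the centred Gaussian with these variances. Now apply Slutsky's lemma to \eqref{ratio}, using the first and third components of \eqref{lln}.
\end{proof}

It remains to check (a) to (d) for the bootstrap. For (d) we need one uniform bound, which we state in a form that also serves in the appendix.

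\begin{lemma}\label{L:uniform}
Let $h/2\le u=u_n\to0$ and $\lambda:=(n\phi(u))^{-1/2}\log n\to0$. Let $W_t(y)=\xi_t\,\gamma((Z_t-y)/u)$, where
\begin{itemize}
\item $\gamma$ is Lipschitz on $U(0,1)$ and zero outside;
\item $Z_t$ is $\cS$-valued and $Z_t-\eps_t$ is $\cF_{t-1}$-measurable;
\item $\xi_t$ is $\cF_{t+1}$-measurable and $\|\xi_t\|\le C(1+\|\eps_{t+1}\|)$.
\end{itemize}
One of $\xi_t,\gamma$ is real and the other takes values in a separable Hilbert space; $Z_t$ and $\xi_t$ may depend on $n$. If a non-random set $\cW_n\subseteq\cS$ contains an $(h/n)$-net of $\exp(O(\log^2n))$ points, then
\[
\sup_{y\in\cW_n}\frac1{n\phi(u)}\Big\|\sum_{t=1}^n\big(W_t(y)-\E[W_t(y)\mid\cF_{t-1}]\big)\Big\|=O_p(\lambda).
\]
\end{lemma}

\begin{proof}
If $y'$ is a net point and $\|y-y'\|\le h/n$, then
\[
\|W_t(y)-W_t(y')\|\le V_t(y'):=C(1+\|\eps_{t+1}\|)\big(n^{-1}+\ind{|\|Z_t-y'\|-u|\le2u/n}\big).
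\]
Lemma~\ref{L:balls}(i) gives $\E[V_t(y')\mid\cF_{t-1}]\le C/n$. Let a circle denote centring given $\cF_{t-1}$. Then
\[
\Big\|\sum_tW_t^\circ(y)\Big\|\le\Big\|\sum_tW_t^\circ(y')\Big\|+\Big|\sum_tV_t^\circ(y')\Big|+C .
\]
Let $\zeta_t$ be $W_t^\circ(y')$ or $V_t^\circ(y')$. By (A4)(ii), Lemma~\ref{L:balls}(i) and $1/n\le\phi(u)$, we have $\E[\|\zeta_t\|^j\mid\cF_{t-1}]\le j!\,C^j\phi(u)$ for $j\ge2$. Hence, for large $n$,
\[
\sum_t\E\big[e^{\lambda\|\zeta_t\|}-1-\lambda\|\zeta_t\|\mid\cF_{t-1}\big]\le C\lambda^2n\phi(u)=C\log^2n .
\]
The $\zeta_t$ with even $t$ are martingale differences, and so are those with odd $t$. By (F3), $\|\sum_t\zeta_t\|$ exceeds $2A\lambda n\phi(u)$ with probability at most $4\exp(-(A-C)\log^2n)$. Take a large constant $A$ and sum over the net.
\end{proof}

We now define a non-random set which contains the bootstrap series. By (A2)(i) and (A4)(ii), there is a constant $c_0\ge\tiom_x$ with $5\tiom_{X_t}\le c_0$ a.s. Since $\log(1/h)=O(\log n)$, we can choose $m=O(\log n)$ with $n^3h^{-2}e^{-a_1m}\to0$. Put
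\[
\cT_n=\{y\in\cS:\ \tiom_y\le c_0,\ \|y-\Pi_my\|\le h/(4n)\}.
\]

\begin{lemma}\label{L:local}
With high probability, all possible values of $X_1^*,\dots,X_{n+1}^*$ lie in $\cT_n$ and have norm at most $n^{2/3}$. Moreover,
\[
\sup_{y\in\cT_n\cap U(x,h)}\|\Pb(y)-\Pb(x)-\dd\Psi(x)(y-x)\|=o_p(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
Every value of $\Pb$ is a weighted average of observations. For $t\ge1$ we have $X_t^*=\Pb(X_{t-1}^*)+X_j-\Pb(X_{j-1})-\bar\eps$ for some $j$, and $\bar\eps$ is a difference of two such averages. So $X_t^*$ lies in the convex hull of $\pm5X_0,\dots,\pm5X_{n+1}$. By (A4)(i) and Markov's inequality for second moments, these points all lie in the convex set $\cT_n\cap U(0,n^{2/3})$ with high probability. This proves the first claim.

Let $\cW_n=\cT_n\cap U(x,h)$. For large $n$ we have $x\in\cW_n$ by (A4)(i) and $\cW_n\subseteq\cU_n$ by \eqref{norms}. The map $\Pi_m$ sends $(h/n)$-separated points of $\cW_n$ to $(h/2n)$-separated points of an $m$-dimensional ball of radius $h$. Comparing volumes, there are at most $(1+4n)^m=\exp(O(\log^2n))$ of them. Thus Lemma~\ref{L:uniform} applies with $u=b$ and $Z_t=X_t$, and $\lambda=o(N^{-1/2})$ by (A5). With Lemma~\ref{L:balls}(ii) we obtain, uniformly in $y\in\cW_n$,
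\begin{align*}
\frac1{n\phi(b)}\sum_t\Delta_{b,t}(y)\eps_{t+1}&=o_p(N^{-1/2}),\\
\frac1{n\phi(b)}\sum_tg\Big(\frac{X_t-y}b\Big)&=\frac1n\sum_t\Gamma_b(x-\Psi(X_{t-1}))+O(b^\alpha)+o_p(N^{-1/2}).
\end{align*}
The last average is bounded and does not depend on $y$. Its first component tends to $M_1f_X(x)>0$ in probability. Let $Q_n$ be its third component divided by the first.

If $\Delta_{b,t}(y)\ne0$, then $\|X_t-x\|\le2b$, and (A2)(ii) gives
\[
X_{t+1}=\Psi(x)+\dd\Psi(x)(y-x)+b\,\dd\Psi(x)\frac{X_t-y}b+\eps_{t+1}+O(b^{1+\alpha}).
\]
Average with the weights $\Delta_{b,t}(y)$ and use $b^{1+\alpha}=o(N^{-1/2})$. Uniformly in $y\in\cW_n$, this yields
\[
\Pb(y)=\Psi(x)+\dd\Psi(x)(y-x)+b\,\dd\Psi(x)Q_n+o_p(N^{-1/2}).
\]
Subtracting the same identity at $y=x$ proves the second claim.
\end{proof}

\begin{lemma}\label{L:global}
There are non-random $\delta_n\to0$ such that, with high probability, $\Pb(\cS)\subseteq\cU_n$ and
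\[
\|\Pb(y)-\Psi(w)\|\le L_\Psi\|y-w\|+\delta_n(1+\|w\|^2)\qquad\text{for all }y\in\cT_n,\ w\in\cS .
\]
\end{lemma}

\begin{proof}
With high probability, $\|\bar X_n\|\le C$ and the supremum in \eqref{r1} is below a non-random null sequence. We work on this event. All values of $\Pb$ have Lipschitz constant at most $c_0$. For $y\in\cU_n$ we have $\|\Pb(y)\|\le L_\Psi\|y\|+C$, so \eqref{norms} gives $\|\Pb(y)\|_{\rm Lip}\le L_\Psi r_n+C\le r_n$ for large $n$. Likewise $\bar X_n\in\cU_n$. This proves the inclusion.

For $y\in\cU_n$, the inequality follows from the triangle inequality. Let $y\in\cT_n\setminus\cU_n$. Then $\|y\|\ge r_n/C$ by \eqref{norms}, and the left side equals $q:=\|\bar X_n-\Psi(w)\|\le C(1+\|w\|)$. If $q>L_\Psi\|y-w\|$, then
\[
r_n/C\le\|y\|\le\|w\|+q/L_\Psi\le C(1+\|w\|),
\]
and therefore $q\le C(1+\|w\|^2)/r_n$.
\end{proof}

The next lemma concerns the residuals. Its second assertion is the only place where (A7) and \eqref{r2} enter.

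\begin{lemma}\label{L:residuals}
We have $\dd_2(\cL^*(\eps_1^*),\cL(\eps_0))=o_p(1)$ and
\begin{equation}\label{locallaw}
\sup_{z\in\cU_n}\Big\|\phi(h)^{-1}\E^*g\Big(\frac{z+\eps_1^*-x}h\Big)-\Gamma_h(x-z)\Big\|=o_p(1).
\end{equation}
\end{lemma}

\begin{proof}
Almost surely, the empirical law of $\eps_1,\dots,\eps_n$ converges to $\cL(\eps_0)$ weakly and in second moment. As $\eps_t$ is independent of $X_{t-1}$,
\[
\E\Big[\frac1n\sum_{t\le n,\ t\notin\cI_n}(1+\|\eps_t\|^2)\Big]=\p(X_0\notin\cU_n)\,\E(1+\|\eps_0\|^2)\to0 .
\]
So $|\cI_n|/n\to1$ in probability. By (F1), applied along almost surely convergent subsequences, the empirical law of $(\eps_t)_{t\in\cI_n}$ tends to $\cL(\eps_0)$ in $\dd_2$, in probability. In particular its mean is $o_p(1)$. With \eqref{r1} this gives $\bar\eps=o_p(1)$ and $A_n:=\max_{t\in\cI_n}\|A_{n,t}\|=o_p(1)$. Passing from $\eps_t$ to $\eps_t'$ moves the empirical law by at most $A_n$ in $\dd_2$, which proves the first claim.

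By \eqref{r2} we have $\sup_{z\in\cU_n}\|R_n(g,z)\|=o_p(1)$; for the two real components, integrate over $s$ as in \eqref{parts}. So it suffices to evaluate the expectations in $R_n(g,z)$. Replace the joint law of $\eps_t$ and $(A_{n,t},\ind{t\in\cI_n})$ by the product law. Since $g$ is bounded,
\[
\phi(h)^{-1}\E\Big[g\Big(\frac{z+\eps_t'-x}h\Big)\ind{t\in\cI_n}\Big]=\E\big[\Gamma_h(x-z-A_{n,t})\ind{t\in\cI_n}\big]+O\big(\beta_n/\phi(h)\big).
\]
By Lemma~\ref{L:balls}(ii), the expectation on the right differs from $\Gamma_h(x-z)$ by at most
\[
C\big(h^\alpha+\E[1\wedge A_n^\alpha]+\p(X_0\notin\cU_n)\big)=o(1),
\]
uniformly in $t$ and $z$. Now (A7) gives \eqref{locallaw}.
\end{proof}

Finally we identify the two expressions for the mean. The reason they vanish is that a bounded function cannot have a derivative of order $1/u$ and of one sign along a fixed segment.

\begin{lemma}\label{L:mean}
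The function $\rho$ vanishes on $\cS$. Hence $B(x)=\bar B(x)=0$.
\end{lemma}

\begin{proof}
Let $\kappa(s)=(1-s^2)^2$ and $\ell(s)=4(1-s^2)$ on $[0,1]$. The function $\tau_0(s)=\lim_{u\to0}P_x(us)/P_x(u)$ is nondecreasing, with $\tau_0(0+)=0$, and $\tau_0(1-)=1$ by Lemma~\ref{L:balls}(i). Thus $M(s\ell)=\int_{(0,1)}s\ell(s)\,\dd\tau_0(s)>0$.

Let $w,v\in\cS$. Differentiating under the expectation and using \eqref{vector}, we find that as $u\to0$,
\[
u\,\frac{\dd}{\dd\theta}J_u^\kappa(w+\theta v)=\phi(u)^{-1}\big\langle\E[\ell(\|\eps_{w+\theta v,u}\|)\,\eps_{w+\theta v,u}],v\big\rangle\to M(s\ell)\langle\rho(w+\theta v),v\rangle ,
\]
boundedly in $\theta$. The integral of the left side over any bounded interval is $O(u)$, because $J_u^\kappa$ is bounded. As $\rho$ is continuous, $\langle\rho(w),v\rangle=0$. But $\rho(w)\in\bar\cS$ by \eqref{vector}, so $\rho(w)=0$. Since $f_\eps(x)>0$, also $\dd\varphi_x(0)=0$.
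\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Write $\fG=\fG(B(x),\cC_x)=\fG(\bar B(x),\cC_x)$. The observed series satisfies the conditions of Proposition~\ref{P:clt} with $G_n=\Psi$. Indeed, (a) to (c) are immediate, and (d) follows from (A2)(ii) and $h^{1+\alpha}\sqrt N\to0$. Hence $\cL(T_n)\Rightarrow\fG$.

Given the sample, the bootstrap series is an autoregression with $G_n=\Pb$ and centred i.i.d.\ innovations. There are non-random $\delta_n\to0$ and sets $\Omega_n$ of samples, with $\p(\Omega_n)\to1$, on which it satisfies all four conditions:
\begin{itemize}
\item (a) holds by Lemmas~\ref{L:residuals} and \ref{L:local};
\item (b) holds by Lemma~\ref{L:global}, because $X_t^*\in\cT_n$;
\item (c) holds by \eqref{locallaw}, because $\Pb(X^*_{t-1})\in\cU_n$;
\item (d) holds by Lemma~\ref{L:local}.
\end{itemize}
So $\cL^*(T_n^*)\Rightarrow\fG$ along every sequence of samples $\omega_n\in\Omega_n$. In any metric for weak convergence, the convergence is therefore uniform on $\Omega_n$, and it holds in probability. The claim for bounded Lipschitz $F$ follows.

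If $\E\langle\eps_0,v\rangle^2>0$, the projection of $\fG$ on $v$ has a continuous distribution function. P\'olya's theorem, applied along the same sequences, gives the last claim. Suppose instead that $\langle\eps_0,v\rangle=0$ a.s. As $f_\eps>0$ near $x$, the support of $\eps_0$ contains a neighbourhood of $x$ in $\cS$, so $v\perp\cS$. Next, $\p(\|X_1-x\|\le u)/\phi(u)\to f_X(x)>0$, so $x$ lies in the support of $X_0$. Since $\Psi(X_0)\in\cS$ a.s., continuity gives $\Psi(x)\in\bar\cS$. Thus $\langle T_n,v\rangle=\langle T_n^*,v\rangle=0$, and the last claim holds in this case too.
\end{proof}

\appendix
\section{Appendix}\label{S:appendix}
We show here that the conclusions of Theorem~\ref{T:main} hold for suitable radii without any assumption on the estimator or the residuals. Unlike Section~\ref{S:proofs}, this supplement uses the following consequence of (A3).

\begin{lemma}\label{L:finite}
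The space $\cS$ has finite dimension $p$, and $\phi(u)\asymp u^p$. For some $c>0$, the function $cf_\eps$ is a Lebesgue density of $\eps_0$ on $\cS$. These facts and Lemma~\ref{L:balls}(i) hold without the last inequality of (A3)(i).
\end{lemma}

\begin{proof}
In Lemma~\ref{L:balls} that inequality was used only for the second bound in (i), so the other assertions are available. By the H\"older condition there is $\theta>0$ such that $P_w(u)\ge P_x(u)/2>0$ for $w\in\cS\cap U(x,\theta)$ and small $u$. Fix such a $u<\theta/2$. If $v_1,v_2,\ldots\in\cS$ are orthonormal, the balls $U(x+\theta v_i,u)$ are disjoint. So there are at most $2/P_x(u)$ of them.

Let $V(u)$ be the volume of a ball of radius $u$ in $\cS$. For continuous $\chi\ge0$ with compact support, as $u\to0$,
\[
\frac1{V(u)}\int_\cS\chi(w)P_w(u)\,\dd w\to\E\chi(\eps_0),\qquad\frac1{\phi(u)}\int_\cS\chi(w)P_w(u)\,\dd w\to\int_\cS\chi(w) f_\eps(w)\,\dd w .
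\]
Both limits are positive if $\chi(x)>0$. Hence $\phi(u)/V(u)\to c\in(0,\infty)$, and $cf_\eps$ is the density. As it is bounded, the second bound in Lemma~\ref{L:balls}(i) follows by computing the volume of an annulus.
\end{proof}

\begin{proposition}\label{P:radii}
Assume (A1) to (A5), $L^*>0$ and $f_X>0$ on $\cS$. Then there are radii $r_n\to\infty$ which satisfy \eqref{r1} and \eqref{locallaw}. For these radii all conclusions of Theorem~\ref{T:main} hold.
\end{proposition}

\begin{proof}
By Lemma~\ref{L:finite}, Lemma~\ref{L:uniform} applies to every bounded subset of $\cS$. Also $X_0$ has full support in $\cS$, so $\Psi(\cS)\subseteq\cS$. We first take a constant radius $r_n=r\ge1$. Then $\cW=\cS\cap\cU(r)$ is compact, and $|\cI_n|/n\to\p(X_0\in\cW)>0$ a.s.

\emph{The estimator.} Define the non-random map
\[
\Psi_b(y)=\int_\cS K(\|v\|)\Psi(y+bv)\,\dd v\Big/\int_\cS K(\|v\|)\,\dd v ,
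\]
which satisfies $\|\Psi_b(y)-\Psi(y)\|\le b$. The expectation of $\Delta_{b,t}(y)(X_{t+1}-\Psi_b(y))$ given $\cF_{t-1}$ is
\[
cb^p\int_\cS K(\|v\|)\big(\Psi(y+bv)-\Psi_b(y)\big)f_\eps\big(y+bv-\Psi(X_{t-1})\big)\,\dd v=O(\phi(b)b^{1+\alpha}),
\]
because the integral vanishes when the factor $f_\eps$ is frozen at $v=0$. Apply Lemma~\ref{L:uniform} with $u=b$, for $\xi_t=1$ and for $\xi_t=X_{t+1}\ind{\operatorname{dist}(X_t,\cW)\le1}$. Uniformly on $\cW$, we get
\[
\frac1{n\phi(b)}\sum_t\Delta_{b,t}(y)(X_{t+1}-\Psi_b(y))=o_p(N^{-1/2}),\qquad\frac1{n\phi(b)}\sum_t\Delta_{b,t}(y)=M_1f_X(y)+o_p(1).
\]
Here Lemma~\ref{L:balls}(iii) holds uniformly on the compact set $\cW$ by Lemma~\ref{L:balls}(ii). Since $f_X$ is continuous and positive and $N^{-1/2}=O(h)$, it follows that $\sup_\cW\|\Pb-\Psi_b\|=o_p(h)$. This gives \eqref{r1}. It also gives $\bar\eps=o_p(1)$, because the martingale $\sum_{t\in\cI_n}\eps_t$ is $O_p(\sqrt n)$.

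\emph{The residuals.} Put $Z_t=X_t-\Psi_b(X_{t-1})$. Then $\|Z_t-\eps_t\|\le b$ and $\max_{t\in\cI_n}\|\hat\eps_t-Z_t\|=o_p(h)$. Lemma~\ref{L:uniform} with $u=h$ and $\xi_t=\ind{t\in\cI_n}$, together with Lemma~\ref{L:balls}(ii), gives
\begin{equation}\label{Zlaw}
\frac1{|\cI_n|\phi(h)}\sum_{t\in\cI_n}g\Big(\frac{Z_t-y}h\Big)=\Gamma_h(y)+o_p(1),
\end{equation}
uniformly on bounded subsets of $\cS$. Fix a small $\theta>0$. With high probability, replacing $Z_t$ by $\hat\eps_t$ changes each summand by at most
\[
C\theta\,\ind{\|Z_t-y\|\le h}+C\,\ind{(1-\theta)h<\|Z_t-y\|\le(1+\theta)h}.
\]
Apply Lemma~\ref{L:uniform} with $\gamma=\mathbf 1_{U(0,1)}$ and $u\in\{h,(1\pm\theta)h\}$, and use Lemma~\ref{L:balls}(i). These bounds then add up to at most $(C\theta+o_p(1))N$, uniformly on bounded sets. As $\theta$ is arbitrary, \eqref{Zlaw} holds with $\hat\eps_t$ in place of $Z_t$. Taking $y=x-z+\bar\eps$ and using Lemma~\ref{L:balls}(ii) gives \eqref{locallaw}.

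\emph{The radii.} For an integer $r\ge1$, let $E_n(r)$ be the sum of the suprema in \eqref{r1} and \eqref{locallaw} computed with radius $r$. We have shown that $E_n(r)=o_p(1)$. Choose $n_1<n_2<\cdots$ such that $\p(E_n(r)>1/r)\le1/r$ for $n\ge n_r$, and put $r_n=r$ for $n_r\le n<n_{r+1}$. Then $r_n\to\infty$ and $E_n(r_n)=o_p(1)$. Since (A7) and \eqref{r2} served only to prove \eqref{locallaw}, the proof of Theorem~\ref{T:main} applies.
\end{proof}

\end{document}
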